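\documentclass[a4paper, reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\stb}{\mathcal{I}}
\newcommand{\defi}[1]{\textit{#1}}

\title{On the speed and the scope of convergence of the $k$-point bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{52C17, 90C22}

\begin{document}

\begin{abstract}
  The $k$-point bound of a compact topological packing graph with independence
  number~$\alpha$ is shown to be exact for
  $k \geq \alpha + 1 - \lfloor \alpha/(60D) \rfloor$, where~$D$ is the largest
  size of an independent set in a ball of radius~$3$.  The order~$\alpha/D$ of
  the saving is optimal.  For noncompact graphs that are periodic under a
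  countable group, the bound always converges if and only if the group is
  amenable.
\end{abstract}

\maketitle


\section{Introduction}

De Laat, Machado, Oliveira, and Vallentin~\cite{LaatMOV2022}, building on the
block-diagonal hierarchy of Gvozdenović, Laurent, and
Vallentin~\cite{GvozdenovicLV2009}, defined the \defi{$k$-point bound} for the
independence number~$\alpha(G)$ of a compact topological packing graph.  Here a
\defi{topological packing graph}~\cite{LaatV2015} is a graph on a Hausdorff
space in which each finite clique lies in an open clique.

Bekker and Oliveira~\cite[Theorem~4.2]{BekkerO2023} proved that a
variant~$\Delta_k(G)$ of this bound equals~$\alpha(G)$
for~$k \geq \alpha(G) + 2$; see also Bekker's thesis~\cite{Bekker2026}.  Their
variant has a variable for the empty set, which their proof needs, so the result
does not cover the original bound.  We improve their theorem in two directions.

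The first is the level at which the bound becomes exact.  Let~$D(G)$ be the
largest size of an independent set in a ball of radius~$3$ of~$G$
(see~\S\ref{sec:graphs}).  Theorem~\ref{thm:main} says that both versions of the
bound equal~$\alpha(G)$ whenever
\[
  k \geq \alpha(G) + 1 - \biggl\lfloor \frac{\alpha(G)}{60 D(G)} \biggr\rfloor.
\]
For spherical codes and for ball packings in dimension~$d$ we
have~$D(G) \leq 7^d$, so in a fixed dimension a fixed fraction of the levels is
saved.  Theorem~\ref{thm:lower} shows that only the constant~$60$ can be
improved, and that a level linear in~$\alpha(G)$ is needed already for packings
of equal disks in the plane.

The second direction is to drop compactness.  For sphere packing in Euclidean
space, convergence is known for the Lasserre hierarchy, by Cohn and
Salmon~\cite{CohnS2021}, and for a copositive hierarchy, by
Bekker~\cite{Bekker2026}.  We consider all packing graphs that are periodic
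under a countable group~$\Gamma$.  Theorem~\ref{thm:amenable} says that the
$k$-point bound converges to the optimal density for all of them if and only
if~$\Gamma$ is amenable.  For any other group, the limit can be too large by an
arbitrary factor.


\section{Preliminaries}

\subsection{Packing graphs}%
\label{sec:graphs}

Let~$G = (V, E)$ be a topological packing graph with~$V \neq \emptyset$.  We
write~$\stb_k$ and~$\stb_{=k}$ for the families of independent sets with at most
and with exactly~$k$ elements, topologized as in~\cite{BekkerO2023, LaatV2015}.
Each~$\stb_{=r}$ is open and closed in~$\stb_k$, and a function on it is
continuous if it is continuous as a symmetric function of~$r$ points.
For~$U \subseteq V$ we write~$\alpha(U)$ for the independence number of the
induced subgraph~$G[U]$; it is finite if~$U$ is compact.  We
abbreviate~$Q \cup \{v\}$ and~$Q \setminus \{v\}$ to~$Q + v$ and~$Q - v$.

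Let~$A \subseteq V^2$ be the set of pairs of equal or adjacent vertices.  It is
open by the packing property.  The \defi{ball of radius~$3$} around~$v_0$
consists of all~$v_3$ for which there are~$v_1$, $v_2$ such that each
pair~$(v_i, v_{i+1})$ lies in the closure of~$A$.  In a finite graph this is the
usual ball.  For compact~$G$, let~$D(G)$ be the largest size of an independent
set contained in such a ball.

For example, let~$V$ be a compact subset of~$\R^d$ or of the sphere~$S^d$, and
join distinct points at distance less than~$\theta$.  A metric ball of
radius~$7\theta/2$ has at most~$7^d$ times the volume of one of
radius~$\theta/2$, so~$D(G) \leq 7^d$.

\subsection{Independence polynomials}

For a finite set~$X$ and a family~$\mathcal{E}$ of nonempty sets, put
\[
  Z(X, \mathcal{E}) = \sum_T (-\lambda)^{|T|},
\]
where~$T$ runs over the subsets of~$X$ that contain no member of~$\mathcal{E}$.
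The next lemma is proved by the induction of Shearer and Dobrushin; see Scott
and Sokal~\cite{ScottS2005}.  The versions for hypergraphs
in~\cite{BencsB2023, GalvinMPST2022} bound the number of edges at a vertex,
while we can only bound the number of neighbors, so we include the proof.

\begin{lemma}%
  \label{lem:shearer}
  Let~$D \geq 1$ and suppose that for each~$v \in X$ the union of the members
  of~$\mathcal{E}$ containing~$v$ has at most~$D$ elements.
  If~$0 \leq \lambda < 1/(eD)$,
  then~$Z(X, \mathcal{E}) \geq (1 - e\lambda)^{|X|}$.
\end{lemma}

\begin{proof}
We show by induction on~$|X|$, for all such families at once, that
\[
  (1 - e\lambda) Z(X - v, \mathcal{E}) \leq Z(X, \mathcal{E})
  \leq Z(X - v, \mathcal{E})\qquad\text{for all~$v \in X$.}
\]
If~$\{v\} \in \mathcal{E}$, then
$Z(X, \mathcal{E}) = Z(X - v, \mathcal{E}) > 0$.  Otherwise the
family~$\mathcal{E}'$ obtained by deleting~$v$ from every member satisfies the
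hypothesis, and
\[
  Z(X, \mathcal{E}) = Z(X - v, \mathcal{E}) - \lambda Z(X - v, \mathcal{E}').
\]
Let~$Y$ be obtained from~$X - v$ by removing the at most~$D - 1$ elements that
share a member of~$\mathcal{E}$ with~$v$.
Then~$Z(Y, \mathcal{E}') = Z(Y, \mathcal{E})$, and induction gives
\[
  0 < Z(X - v, \mathcal{E}') \leq Z(Y, \mathcal{E})
  \leq (1 - e\lambda)^{1 - D} Z(X - v, \mathcal{E})
  \leq e Z(X - v, \mathcal{E}).\qedhere
\]
\end{proof}


\section{The \texorpdfstring{$k$}{k}-point bound}

Let~$G$ be a compact topological packing graph and let~$k \geq 2$.  Call a
continuous function~$F\colon \stb_1^2 \times \stb_{k-2} \to \R$ \defi{positive}
if each kernel~$F(\cdot, \cdot, Q)$ is symmetric and positive semidefinite.  The
function
\[
  (B_k F)(I) = \sum_{Q \cup S \cup T = I} F(S, T, Q)
\]
is continuous on~$\stb_k$; see~\cite[Theorem~3.1]{BekkerO2023}.

The bound~$\Delta_k(G)$ of Bekker and Oliveira is the supremum
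of~$\nu(\stb_{=1})$ over the nonnegative Radon measures~$\nu$ on~$\stb_k$ such
that~$\nu(\{\emptyset\}) = 1$ and
\begin{equation}%
  \label{eq:psd}
  \int B_k F\, d\nu \geq 0
\end{equation}
for all positive~$F$.  The original bound~\cite{LaatMOV2022}, which we denote
by~$\Delta'_k(G)$, is the supremum of~$1 + 2\nu(\stb_{=2})$ over the nonnegative
Radon measures on~$\stb_k \setminus \{\emptyset\}$ such
that~$\nu(\stb_{=1}) = 1$ and~\eqref{eq:psd} holds for the positive~$F$ that
vanish when~$S$ or~$T$ is empty.  We have
\begin{equation}%
  \label{eq:order}
  \alpha(G) \leq \Delta_k(G) \leq \Delta'_k(G).
\end{equation}
For the first inequality, put unit mass on each small subset of a maximum
independent set.  For the second, let~$\nu$ be feasible for~$\Delta_k(G)$ with
value~$a > 0$.  Take $F(S, T, \emptyset) = g(S) g(T)$, with~$g(\emptyset) = a$
and~$g = -1$ on singletons, and~$F = 0$ for~$Q \neq \emptyset$.
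Then~\eqref{eq:psd} reads~$a + 2\nu(\stb_{=2}) \geq a^2$, so~$\nu/a$ has value
at least~$a$ in~$\Delta'_k(G)$.

\subsection{Certificates}

For~$\phi \in C(\stb_k)$ and an independent set~$I$ of any size,
let~$\hat\phi(I)$ be the sum of~$\phi(Q)$ over all~$Q \subseteq I$
with~$|Q| \leq k$.  By Möbius inversion, $\hat\phi$ determines~$\phi$.
Let~$\Sigma_k(G)$ be the convex cone generated by the functions~$\hat\phi$
with~$\phi \geq 0$ and the functions
\begin{equation}%
  \label{eq:square}
  I \mapsto \sum_{\substack{Q \subseteq I\\|Q| \leq k-2}}
  \Bigl(g(\emptyset, Q) + \sum_{v \in I} g(\{v\}, Q)\Bigr)^2,
  \qquad g \in C(\stb_1 \times \stb_{k-2}).
\end{equation}
The function~\eqref{eq:square} equals~$\widehat{B_k F_g}$, where
$F_g(S, T, Q) = g(S, Q) g(T, Q)$ is positive.

When~$G$ is finite, we write~$x_v$ for the indicator function of~$v \in I$
and~$x_Q = \prod_{v \in Q} x_v$.  Then~$\Sigma_k(G)$ is generated by the~$x_Q$
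with~$|Q| \leq k$ and the~$x_Q \ell^2$ with~$|Q| \leq k - 2$, where~$\ell$ is an
affine function of the~$x_v$.

\begin{lemma}%
  \label{lem:cert}
  If the function~$I \mapsto |I| (\alpha(G) - |I|)$ lies in~$\Sigma_k(G)$, then
  $\Delta_k(G) = \Delta'_k(G) = \alpha(G)$.
\end{lemma}

\begin{proof}
Write the function as a sum of generators.  They all vanish at~$I = \emptyset$,
so~$g(\emptyset, \emptyset) = 0$ for each~$g$ that occurs.
Choose~$\kappa \in C(V^2)$ equal to~$1$ on the diagonal and to~$0$ outside~$A$.
For~$Q \neq \emptyset$, add
$g(\emptyset, Q) |Q|^{-1} \sum_{u \in Q} \kappa(v, u)$ to~$g(\{v\}, Q)$ and then
replace~$g(\emptyset, Q)$ by~$0$.  This does not change~\eqref{eq:square},
because $\sum_{v \in I} \kappa(v, u) = 1$ for~$u \in I$.  Möbius inversion now
gives
\[
  (\alpha(G) - 1) \chi_{\stb_{=1}} - 2 \chi_{\stb_{=2}} = B_k F + \phi,
\]
where~$\phi \geq 0$ and~$F$ is positive and vanishes when~$S$ or~$T$ is empty.
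Integration against a feasible measure shows that~$\Delta'_k(G) \leq \alpha(G)$,
and~\eqref{eq:order} finishes the proof.
\end{proof}

\subsection{Reduction to finite graphs}

It is enough to find certificates for finite graphs.

\begin{lemma}%
  \label{lem:finite}
  For every compact topological packing graph~$G$ there is a finite graph~$H$
  with~$\alpha(H) = \alpha(G)$ and~$D(H) \leq D(G)$ such that, for
  every~$k \geq 2$, each function of~$|I|$ that lies in~$\Sigma_k(H)$ also lies
  in~$\Sigma_k(G)$.
\end{lemma}

\begin{proof}
For a closed symmetric neighborhood~$W$ of the diagonal of~$V^2$, consider the
composite relation~$K_W = W \circ (V^2 \setminus A) \circ W$.  These sets are
closed and decrease to~$V^2 \setminus A$ as~$W$ shrinks.  Lying in the ball of
radius~$3$ around a point is a closed relation as well.  By compactness we can
therefore fix~$W$ such that $W \circ W \subseteq A$, no~$\alpha(G) + 1$ points
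are pairwise related by~$K_W$, and no~$D(G) + 1$ points in a ball of radius~$3$
are pairwise related by~$K_W$.

The vertices of~$H$ are the members of a finite cover of~$V$ by nonempty open
sets~$U$ with~$U^2 \subseteq W$.  Distinct~$U$ and~$U'$ are adjacent
if~$U \times U' \subseteq A$; in particular, they are adjacent if they
intersect.  Pick a point in each~$U$.  Points picked in adjacent sets are
related by~$A$, and points picked in distinct nonadjacent sets are related
by~$K_W$.  Hence~$\alpha(H) \leq \alpha(G)$ and~$D(H) \leq D(G)$.

Let~$(\rho_U)$ be a partition of unity subordinate to the cover.  Given an
independent set~$I$ of~$G$, send each~$v \in I$ independently to a random
vertex~$\pi(v)$ of~$H$, which is~$U$ with probability~$\rho_U(v)$.
Then~$\pi(I)$ is independent and has size~$|I|$.  So~$\alpha(H) = \alpha(G)$,
and it remains to show that~$I \mapsto \E\, p(\pi(I))$ lies in~$\Sigma_k(G)$ for
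each generator~$p$ of~$\Sigma_k(H)$.

For an independent set~$P$ of~$H$, the function
$\rho_P(Q) = \Prob(\pi(Q) = P)$ is continuous and nonnegative, and
$\E\, x_P(\pi(I)) = \hat\rho_P(I)$.  Now let~$p = x_P \ell^2$ with
$\ell = \ell_0 + \sum_U \ell_U x_U$.  We may assume that~$\ell_U = 0$ if~$U$
lies in~$P$ or has a neighbor in~$P$.  Let~$a(v)$ and~$b(v)$ be the mean and the
variance of~$\ell_{\pi(v)}$.  Since intersecting sets are equal or adjacent, $a$
vanishes on~$Q$ whenever~$\rho_P(Q) > 0$.  Thus
\[
  \E\, p(\pi(I)) = \sum_{Q \subseteq I} \rho_P(Q)
  \Bigl(\ell_0 + \sum_{v \in I} a(v)\Bigr)^2
  + \sum_{Q \subseteq I} \rho_P(Q) \sum_{v \in I \setminus Q} b(v).
\]
The first sum has the form~\eqref{eq:square}.  The second is~$\hat\phi(I)$ for
the nonnegative function~$\phi(Q) = \sum_{v \in Q} \rho_P(Q - v) b(v)$.
\end{proof}


\section{Finite convergence of the \texorpdfstring{$k$}{k}-point bound}

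\begin{theorem}%
  \label{thm:main}
  If~$G$ is a compact topological packing graph and
  \[
    k \geq \alpha(G) + 1
    - \biggl\lfloor \frac{\alpha(G)}{60 D(G)} \biggr\rfloor,
  \]
  then $\Delta_k(G) = \Delta'_k(G) = \alpha(G)$.  Moreover, the function
  $I \mapsto |I| (\alpha(G) - |I|)$ lies in~$\Sigma_k(G)$.
\end{theorem}

By Lemmas~\ref{lem:cert} and~\ref{lem:finite}, we only have to prove the last
assertion for finite graphs.  So in this section~$G$ is finite,
$\alpha = \alpha(G)$, and~$D = D(G)$.  The letter~$Q$ always denotes an
independent set.  For~$U \subseteq V$, let~$R(U)$ be the set of vertices that
are not in~$U$ and have no neighbor in~$U$.  Put
\[
  f_U = \alpha(U) - \sum_{v \in U} x_v\qquad\text{and}\qquad
  w(a, t) = \frac{1}{(a - t) \binom{a}{t}}.
\]

The plan is to condition on a set~$Q$ of almost~$\alpha$ points and to treat the
components of~$R(Q)$ separately.  This saves levels unless one component is
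large.  In that case we undo part of the conditioning outside the large
component.  Both steps use the following identity, read in opposite directions.

\begin{lemma}%
  \label{lem:telescope}
  Let~$U \subseteq V$ and let~$0 \leq s \leq n \leq a$ be integers.  Suppose
  that numbers~$c(Q)$ are given for~$Q \subseteq U$ with~$s \leq |Q| \leq n$,
  and that
  \begin{equation}%
    \label{eq:mean}
    |Q|\, c(Q) = \sum_{v \in Q} c(Q - v)
  \end{equation}
  whenever~$|Q| > s$.  Then, with~$\sigma_t = \sum_{|Q| = t} c(Q) x_Q$
  and~$\ell = a - \sum_{v \in U} x_v$,
  \[
    \binom{a}{s}^{-1} \sigma_s = \binom{a}{n}^{-1} \sigma_n
    + \sum_{t = s}^{n-1} w(a, t) \sigma_t \ell.
  \]
\end{lemma}

\begin{proof}
By~\eqref{eq:mean} we have
$\sigma_t \ell = (a - t) \sigma_t - (t + 1) \sigma_{t+1}$.  Divide by
$(a - t) \binom{a}{t} = (t + 1) \binom{a}{t+1}$ and sum over~$t$.
\end{proof}

Take~$c = 1$, $s = 0$, and~$n = a = \alpha(U)$, and multiply by~$f_U$.
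Since~$\sigma_a f_U = 0$, we get
\begin{equation}%
  \label{eq:basic}
  f_U = \sum_{t = 0}^{\alpha(U) - 1} w(\alpha(U), t)
  \sum_{Q \subseteq U,\, |Q| = t} x_Q f_U^2.
\end{equation}
It follows that, for every~$Q$ and~$U$,
\begin{equation}%
  \label{eq:local}
  x_Q f_U \in \Sigma_k(G)\qquad\text{if $k \geq |Q| + \alpha(U) + 1$.}
\end{equation}
This is the argument by which Lovász and Schrijver~\cite{LovaszS1991} bound the
rank of their semidefinite operator by~$\alpha$, written as an identity.

To undo conditioning we need a nonnegative solution of~\eqref{eq:mean} whose top
level is prescribed.  Let~$C \subseteq V$ induce a connected subgraph and
let~$\partial C$ be the set of vertices outside~$C$ with a neighbor in~$C$.
For~$Q \subseteq R(C)$, put~$h_C(Q) = 1$ if every vertex of~$\partial C$ has a
neighbor in~$Q$, and~$h_C(Q) = 0$ otherwise.  Thus~$C$ is a component of~$R(Q)$
if and only if~$Q \subseteq R(C)$ and~$h_C(Q) = 1$.

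\begin{lemma}%
  \label{lem:coeff}
  Let~$j \geq 1$ be an integer with~$\alpha \geq 60 D j$, let~$m = \alpha - 4j$,
  and let~$C$ be a connected set with~$\alpha(C) \leq 4j$.  There are
  numbers~$c(Q)$, for~$Q \subseteq R(C)$ with~$m - j \leq |Q| \leq m$, such
  that:
  \begin{enumerate}
  \item[(i)] $c(Q) = h_C(Q)$ if~$|Q| = m$;

  \item[(ii)] equation~\eqref{eq:mean} holds if~$|Q| > m - j$;

  \item[(iii)] $0 \leq c(Q) \leq 2^{m - |Q|} h_C(Q)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
Given~$Q$, write~$t = |Q|$ and~$r = m - t$, so that~$t \geq 55 D j$
and~$0 \leq r \leq j$.  Put
\[
  Z_Q(\lambda) = \sum_{T \subseteq Q} (-\lambda)^{|T|} h_C(Q \setminus T).
\]
Define~$c(Q)$ by~(i) if~$r = 0$, and otherwise by
\[
  c(Q) = r \binom{m}{r} \int_0^1 \lambda^{r-1} Z_Q(\lambda)\, d\lambda.
\]

Let~$b$ be the number of points of~$Q$ with a neighbor in~$\partial C$.  Each of
them is within distance~$3$ of a fixed maximum independent subset of~$C$,
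so~$b \leq 4Dj \leq t/4$.  The other points of~$Q$ do not affect~$h_C$.  Hence,
for~$0 \leq \lambda \leq 1$,
\begin{equation}%
  \label{eq:tail}
  |Z_Q(\lambda)| \leq (1 - \lambda)^{t - b} (1 + \lambda)^b
  \leq (1 - \lambda)^{t - 2b} \leq (1 - \lambda)^{t/2}.
\end{equation}

We have~$\sum_{v \in Q} Z_{Q - v} = -Z'_Q$
and~$(r + 1) \binom{m}{r+1} = t \binom{m}{r}$.  So if~$r < j$, then
\[
  \sum_{v \in Q} c(Q - v)
  = -t \binom{m}{r} \int_0^1 \lambda^r Z'_Q(\lambda)\, d\lambda = t\, c(Q),
\]
where we integrated by parts and used~$Z_Q(1) = 0$ and~$Z_Q(0) = h_C(Q)$.  This
is~(ii).

For~(iii) we may assume that~$r \geq 1$.  If~$h_C(Q) = 0$, then~$h_C$ vanishes
on all subsets of~$Q$ and~$c(Q) = 0$.  So let~$h_C(Q) = 1$.
From~\eqref{eq:tail} and the beta integral we get
\[
  c(Q) \leq \prod_{i=1}^r \frac{t + i}{t/2 + i} \leq 2^r.
\]

It remains to show that~$c(Q) \geq 0$.  For each vertex of~$\partial C$ take the
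set of its neighbors in~$Q$, and let~$\mathcal{E}$ be the family of these
nonempty sets.  Then~$Z_Q = Z(Q, \mathcal{E})$.  The members containing a
point~$v$ lie in~$Q$ and within distance~$2$ of~$v$, so Lemma~\ref{lem:shearer}
gives
\[
  Z_Q(\lambda) \geq (1 - e\lambda)^t
  \qquad\text{for~$0 \leq \lambda < 1/(eD)$.}
\]
Substitute~$\lambda = ju/t$.  If~$u \leq 1$, then~$\lambda \leq 1/55$,
so~$1 - e\lambda \geq e^{-3\lambda}$ and~$Z_Q(\lambda) \geq e^{-3j}$.
If~$u \leq 20$, then~$\lambda \leq 20/(55D) < 1/(eD)$ and~$Z_Q(\lambda) \geq 0$.
If~$u \geq 20$, then~$u \leq e^{u/4}$, and~\eqref{eq:tail} gives
$u^{r-1} |Z_Q(\lambda)| \leq e^{-ju/4}$.  Altogether,
\[
  \Bigl(\frac{t}{j}\Bigr)^r \int_0^1 \lambda^{r-1} Z_Q(\lambda)\, d\lambda
  \geq \frac{e^{-3j}}{r} - \frac{4 e^{-5j}}{j} > 0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put~$f = f_V$ and~$j = \lfloor \alpha/(60D) \rfloor$, and
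let~$k \geq \alpha + 1 - j$.  Since $f - f^2/\alpha = |I| f/\alpha$, we must
show that~$f - f^2/\alpha \in \Sigma_k(G)$.  If~$j = 0$, this follows
from~\eqref{eq:basic} with~$U = V$, in which the term with~$t = 0$
is~$f^2/\alpha$.

So let~$j \geq 1$ and~$m = \alpha - 4j$; then~$k \geq m + 3j + 1$.
Lemma~\ref{lem:telescope} with~$U = V$, $c = 1$, $s = 0$, $n = m$,
and~$a = \alpha$ gives
\begin{equation}%
  \label{eq:split}
  f - \frac{f^2}{\alpha} = \sum_{t=1}^{m-1} w(\alpha, t) \sum_{|Q| = t} x_Q f^2
  + \binom{\alpha}{m}^{-1} \sum_{|Q| = m} x_Q f.
\end{equation}
If~$|Q| = m$, then~$\alpha(R(Q)) \leq 4j$ and
\[
  x_Q f = \bigl(4j - \alpha(R(Q))\bigr) x_Q + \sum_C x_Q f_C,
\]
where~$C$ runs over the components of~$R(Q)$.  The first term lies
in~$\Sigma_k(G)$, and by~\eqref{eq:local} so does~$x_Q f_C$
if~$\alpha(C) \leq 3j$.

Call a connected set~$C$ \defi{large} if~$3j < \alpha(C) \leq 4j$.  Fix a large
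set~$C$, take~$c$ from Lemma~\ref{lem:coeff}, and let
$\sigma_t = \sum_{|Q| = t} c(Q) x_Q$.  By~(i), the total contribution of~$C$ to
the last term of~\eqref{eq:split} is~$\binom{\alpha}{m}^{-1} \sigma_m f_C$.

Apply Lemma~\ref{lem:telescope} with~$U = R(C)$, $s = m - j$, $n = m$,
and~$a = \alpha - \alpha(C)$; note that~$m \leq a < m + j$.  If~$c(Q) \neq 0$,
then~$x_Q x_v = 0$ for all~$v \in \partial C$, and
so~$x_Q \ell = x_Q (f - f_C)$.  The contribution of~$C$ is therefore
\begin{equation}%
  \label{eq:undo}
  \frac{\binom{a}{m}}{\binom{\alpha}{m} \binom{a}{m-j}}\, \sigma_{m-j} f_C
  - \sum_{t = m-j}^{m-1} w(\alpha, t)
  \sum_{Q \subseteq R(C),\, |Q| = t} \theta_C(Q)\, x_Q f_C (f - f_C),
\end{equation}
where
\[
  \theta_C(Q) = c(Q) \frac{\binom{a}{m} w(a, t)}{\binom{\alpha}{m} w(\alpha, t)}
  = c(Q) \prod_{i = t+1}^{m-1} \frac{a - i}{\alpha - i}.
\]
The first term of~\eqref{eq:undo} lies in~$\Sigma_k(G)$ by~\eqref{eq:local},
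because~$c \geq 0$ and $(m - j) + 4j + 1 \leq k$.  In the product we
have~$0 < a - i < 2j$ and~$\alpha - i > 4j$, so~(iii)
gives~$0 \leq \theta_C(Q) \leq 2$.

We absorb the remaining terms of~\eqref{eq:undo} into the first sum
of~\eqref{eq:split}.  If $\theta_C(Q) \neq 0$, then~$C$ is a component
of~$R(Q)$.  As~$\alpha(R(Q)) \leq 5j$ for~$|Q| \geq m - j$, this happens for at
most one large~$C$ when~$Q$ is given.  So each~$Q$ with $1 \leq |Q| < m$
contributes either~$w(\alpha, |Q|) x_Q f^2$ or, with~$\theta = \theta_C(Q)$, the
product of~$w(\alpha, |Q|) x_Q$ and
\[
  f^2 - \theta f_C (f - f_C)
  = \Bigl(1 - \frac{\theta}{4}\Bigr) f^2 + \frac{\theta}{4} (f - 2 f_C)^2.
\]
In both cases the contribution lies in~$\Sigma_k(G)$.
\end{proof}


\section{Optimality of the level}

Stephen and Tunçel~\cite{StephenT1999} used matchings in complete graphs to show
that the Lovász--Schrijver operator can need~$\alpha$ rounds.  Vargas, Vera, and
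Dickinson~\cite{VargasVD2025} proved a similar lower bound for a copositive
hierarchy.  To match Theorem~\ref{thm:main} we need examples in which~$D(G)$ is
small.  By~\eqref{eq:order}, the next theorem also holds for~$\Delta'_k$.

\begin{theorem}%
  \label{thm:lower}
  The following hold.
  \begin{enumerate}
  \item[(i)] For all integers~$a \geq 2$ and~$D \geq 11$ there is a finite
    graph~$G$ with $\alpha(G) = a$ and~$D(G) \leq D$ such that~$\Delta_k(G) > a$
    whenever $2 \leq k < a + 1 - \lfloor 6a/D \rfloor$.

  \item[(ii)] There are finite unit disk graphs~$G$ in the plane,
    with~$\alpha(G)$ arbitrarily large, such that~$\Delta_k(G) > \alpha(G)$
    whenever~$2 \leq k \leq 2\alpha(G)/5$.
  \end{enumerate}
\end{theorem}

An \defi{ear} on an edge~$uv$ is a path~$upqv$ through two new vertices;
its \defi{middle edge} is~$pq$.

\begin{lemma}%
  \label{lem:ears}
  Let~$H$ be obtained from a cycle of length~$2s + 1 \geq 3$ by attaching~$N$
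  ears to edges of the cycle, and let~$G$ be the line graph of~$H$.
  Then $\alpha(G) = s + N$, and~$\Delta_k(G) > \alpha(G)$
  for~$2 \leq k \leq N + 1$.
\end{lemma}

\begin{proof}
The graph~$H$ has~$2(s + N) + 1$ vertices, and the set~$J$ of middle edges
together with a maximum matching of the cycle is a matching.
So~$\alpha = \alpha(G) = s + N$.

Every affine function that vanishes on all maximum matchings is a multiple
of~$f = \alpha - |I|$.  This is a special case of a theorem of Pulleyblank and
Edmonds~\cite{PulleyblankE1974}, and it can be checked directly.  In a suitable
maximum matching containing~$J$ one can exchange an edge of the cycle for the
next one, or~$pq$ for~$up$, or~$pq$ for~$qv$, or~$\{uv, pq\}$ for~$\{up, qv\}$.
These exchanges force all coefficients to be equal.

Suppose that~$\Delta_k(G) = \alpha$.  Once zero rows and repeated rows are
deleted, the constraint of~$\Delta_k(G)$ that belongs to~$Q$ is a matrix indexed
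by~$\emptyset$ and~$R(Q)$.  Let~$\nu(Q)$ be the probability that a uniformly
random independent set contains~$Q$.  Then~$\nu > 0$, and all these matrices are
positive definite, because~$Q$ and each~$Q + v$ with~$v \in R(Q)$ occur with
positive probability.  So the program is strictly feasible.  Its dual therefore
attains the value~$\alpha$, which means that~$f \in \Sigma_k(G)$.

Write~$f$ as a sum of terms~$c_Q x_Q$ and~$x_Q \ell^2$.  Each term vanishes on
all maximum matchings.  Restrict the identity to the subsets of~$J$; only terms
with~$Q \subseteq J$ remain.  Such a~$Q$ lies in a maximum matching,
so~$c_Q = 0$.  The matchings that contain~$Q$ correspond to the matchings of~$H$
with the ears of~$Q$ removed.  By the second paragraph, applied to this smaller
graph, $x_Q \ell$ is a constant multiple of~$x_Q f$.

On subsets of~$J$ we thus have~$f = f^2 p$ for a polynomial~$p$ of degree at
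most~$k - 2$, and~$f \geq s > 0$, so~$p = 1/f$.  The coefficient of~$x_J$ in the
multilinear polynomial that represents~$1/f$ is
\[
  \sum_{i=0}^N (-1)^{N-i} \binom{N}{i} \frac{1}{\alpha - i}
  = \int_0^1 y^{s-1} (1 - y)^N\, dy > 0.
\]
Hence~$k - 2 \geq N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For~(i), let~$r = \lfloor (D - 4)/7 \rfloor \geq 1$,
$s = \lceil a/(2r + 1) \rceil$, and $N = a - s$.  Since~$N \leq 2rs$, we can
attach~$N$ ears to a cycle of length~$2s + 1$ with at most~$r$ on each edge.  A
ball of radius~$3$ in the line graph lies within seven consecutive edges of the
cycle and their ears.  These have at most~$14r + 8$ vertices,
so~$D(G) \leq 7r + 4 \leq D$.  From~$D \leq 7r + 10 \leq 6(2r + 1)$ we
get~$s - 1 \leq \lfloor 6a/D \rfloor$.  Thus
$N + 1 \geq a - \lfloor 6a/D \rfloor$, and Lemma~\ref{lem:ears} applies.

For~(ii), let~$N$ be large and odd, and attach an ear to every third edge of a
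cycle of length~$3N$.  Then~$\alpha(G) = (5N - 1)/2$.  Represent the edges of
the cycle by the vertices of a regular polygon with unit sides.  At a vertex
whose edge has an ear, take coordinates with the origin at the vertex and the
first axis tangent to the circumcircle.  Represent the three edges of the ear
by~$(-0.6, 0.7)$, $(0, 1.3)$, and~$(0.6, 0.7)$.  For large~$N$, two points are
adjacent in~$G$ exactly when their distance is less than~$1.1$.  Now apply
Lemma~\ref{lem:ears}.
\end{proof}


\section{Convergence for periodic graphs}

Let~$\Gamma$ be a countable group.  A topological packing graph is
\defi{$\Gamma$-periodic} if its vertex set~$V$ is locally compact and second
countable, and~$\Gamma$ acts on~$V$ by homeomorphisms that preserve the edges,
properly and with compact quotient.  Sphere packing in~$\R^d$ is an example,
with~$\Gamma = \mathbb{Z}^d$.

Fix a continuous function~$\varphi \geq 0$ of compact support such that
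$\sum_{\gamma \in \Gamma} \varphi(\gamma^{-1} v) = 1$ for all~$v$, and
write~$\varphi(I) = \sum_{v \in I} \varphi(v)$.  We identify independent sets
with their counting measures.  Since~$A$ is open, they form a compact space in
the vague topology.  Following Bowen and Radin~\cite{BowenR2003} (see also
Wackenhuth~\cite{Wackenhuth2025}), define the \defi{optimal density}
$\alpha(G, \Gamma)$ as the supremum of~$\E\, \varphi(I)$ over all random
independent sets~$I$ whose law is $\Gamma$-invariant.

Let~$\Delta_k(G, \Gamma)$ be the supremum of~$\int_{\stb_{=1}} \varphi\, d\nu$
over the invariant nonnegative Radon measures on~$\stb_k$, possibly infinite,
such that~$\nu(\{\emptyset\}) = 1$ and~\eqref{eq:psd} holds for all positive~$F$
of compact support.  It is nonincreasing in~$k$, and the measures
$\E \sum_{Q \subseteq I,\, |Q| \leq k} \delta_Q$ show that it is at
least~$\alpha(G, \Gamma)$.  For the trivial group we recover~$\alpha(G)$
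and~$\Delta_k(G)$.

\begin{theorem}%
  \label{thm:amenable}
  Let~$\Gamma$ be a countable group.
  \begin{enumerate}
  \item[(i)] If~$\Gamma$ is amenable, then
    $\Delta_k(G, \Gamma) \to \alpha(G, \Gamma)$ as~$k \to \infty$ for every
    $\Gamma$-periodic packing graph~$G$.

  \item[(ii)] If~$\Gamma$ is not amenable, then for every~$M \geq 1$ there is a
    discrete $\Gamma$-periodic graph~$G$ of bounded degree such that
    $\Delta_k(G, \Gamma) > M \alpha(G, \Gamma)$ for all~$k \geq 2$.
  \end{enumerate}
\end{theorem}

We use two standard facts~\cite[Chapter~4]{CeccheriniC2010}.  If~$\Gamma$ is
amenable, there are nonempty finite sets~$\Omega_n \subseteq \Gamma$ with
$|\Omega_n \gamma \setminus \Omega_n| = o(|\Omega_n|)$ for every~$\gamma$.  If
it is not, then for every~$L$ there is a finite set~$S \subseteq \Gamma$ such
that
\begin{equation}%
  \label{eq:expand}
  |\Omega S| \geq (L + 1) |\Omega|
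  \qquad\text{for all finite~$\Omega \subseteq \Gamma$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:amenable}(i)]
Let~$U \subseteq V$ be compact and nonempty, let~$k > \alpha(U)$, and let~$\nu$
be feasible.  Adding~$(\alpha(U) - |I|)^2$ to the certificate of
Theorem~\ref{thm:main} shows that~$\alpha(U) - |I|$ lies in~$\Sigma_k(G[U])$.
Each function~$g$ in this certificate, extended by zero, is a pointwise limit of
uniformly bounded continuous functions supported in a fixed compact set.
So~\eqref{eq:psd} holds for~$F_g$ by dominated convergence.  Hence~$\nu$ gives
mass at most~$\alpha(U)$ to the singletons in~$U$.

Let~$K$ be the support of~$\varphi$ and let~$I_n$ be a maximum independent
subset of~$\Omega_n K$.  The function
$\sum_{\gamma \in \Omega_n} \varphi(\gamma^{-1} v)$ is at most~$1$ and vanishes
outside~$\Omega_n K$.  By invariance,
$|\Omega_n| \Delta_k(G, \Gamma) \leq |I_n|$ for~$k > |I_n|$.  The set~$T$ of
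all~$\gamma$ with~$\gamma K \cap K \neq \emptyset$ is finite, and
\[
  |I_n| = \sum_{\gamma \in \Omega_n T} \varphi(\gamma^{-1} I_n)
  \leq \sum_{\gamma \in \Omega_n} \varphi(\gamma^{-1} I_n)
  + \alpha(K)\, |\Omega_n T \setminus \Omega_n|.
\]
Take~$\gamma \in \Omega_n$ uniformly at random.  Any weak limit point of the
laws of~$\gamma^{-1} I_n$ is invariant, and by the last two inequalities it has
density at least~$\lim_k \Delta_k(G, \Gamma)$.
\end{proof}

For~(ii) we start from a system of constraints that has solutions but no
invariant random solution.  We then encode it in a graph in such a way that a
few vertices reveal nothing about the solution.

\subsection{The constraints}

Let~$\Gamma$ be nonamenable.  Fix an integer~$L > 4M$ and a set~$S$ as
in~\eqref{eq:expand}, and put~$d = |S| > L$.  The elements of~$\Gamma$ serve
both as \defi{cells} and as \defi{variables}.  The cell~$\gamma$ \defi{sees} the
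variables in~$\gamma S$.  If a variable~$h$ has the value~$z_h \in S$, then it
is \defi{owned} by the cell~$\gamma$ with~$h = \gamma z_h$.  A \defi{solution}
is an assignment~$z \in S^\Gamma$ in which each cell owns at least~$L$
variables.  Solutions exist by~\eqref{eq:expand} and Hall's theorem.  Let~$X_Y$
be the set of restrictions of solutions to~$Y \subseteq \Gamma$.  The following
lemma is proved in Appendix~\ref{sec:partial}.

\begin{lemma}%
  \label{lem:partial}
  There is~$\epsilon \in (0, 1)$ with the following property.  For
  finite~$\Lambda \subseteq \Gamma$, let~$Y$ contain each element of~$\Lambda$
  independently with probability~$\epsilon$, and then choose~$z \in X_Y$
  uniformly.  For every finite~$K \subseteq \Gamma$, the law
  of~$(Y \cap K, z|_{Y \cap K})$ converges along the net of finite
  subsets~$\Lambda$ of~$\Gamma$.
\end{lemma}

\subsection{The graph}

The graph is a conflict graph in the sense of Feige, Goldwasser, Lovász, Safra,
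and Szegedy~\cite{FeigeGLSS1996}.  Its vertices are shares of a secret, made
with bivariate polynomials as in Ben-Or, Goldwasser, and
Wigderson~\cite{BenOrGW1988}.  Checking a hidden witness by comparing such
shares in pairs is an idea of Ishai, Kushilevitz, Ostrovsky, and
Sahai~\cite{IshaiKOS2007}.

Let~$t$ be a large integer, let~$m = Ldt$, and let~$\F$ be a prime field with
more than~$m$ elements.  Identify~$S$ with a subset of~$\F$.  For
each~$B \subseteq S$ with~$|B| = L - 1$, define
\[
  q_B(a) = \prod_{s \in S \setminus B} (a_s - s),\qquad a \in \F^S.
\]
All~$q_B(a)$ vanish if and only if~$a_s = s$ for at least~$L$ elements~$s$.

Call polynomials~$p_i \in \F[y]$, indexed by~$i \in J \subseteq \F$,
\defi{compatible} if~$p_i(i') = p_{i'}(i)$ for all~$i$, $i' \in J$.  Compatible
polynomials of degree at most~$n$ are the \defi{rows}~$P(i, y)$ of a symmetric
polynomial~$P(x, y)$ of degree at most~$n$ in each variable, and the number of
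such~$P$ depends only on~$|J|$ and~$n$.  Indeed, the polynomials~$P$ correspond
to symmetric matrices of values on a grid with~$n + 1$ points on each side,
which settles the case~$|J| \leq n + 1$.  Any further row is determined by
compatibility with the first~$n + 1$.

A vertex of~$G$ consists of a cell~$\gamma$, an
\defi{index}~$i \in \{1, \ldots, m\}$, a polynomial~$p_h$ of degree at most~$t$
for each~$h \in \gamma S$, and a polynomial~$p_{\gamma, B}$ of degree less
than~$dt$ for each~$B$, such that
\begin{equation}%
  \label{eq:vertex}
  i\, p_{\gamma, B}(0) = q_B\bigl((p_{\gamma s}(0))_{s \in S}\bigr)
  \qquad\text{for all~$B$.}
\end{equation}
We call~$h$ and~$(\gamma, B)$ the \defi{labels} of these polynomials.  Two
distinct vertices with indices~$i$ and~$i'$ are adjacent if they have the same
cell and the same index, or if they carry polynomials~$p$ and~$p'$ with the same
label and~$p(i') \neq p'(i)$.  This graph has bounded degree, and it is
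$\Gamma$-periodic under left multiplication.  We take for~$\varphi$ the
indicator function of the vertices in the cell~$1$.

\begin{lemma}%
  \label{lem:sound}
  We have~$\alpha(G, \Gamma) \leq 2m/L$.
\end{lemma}

\begin{proof}
Given an independent set, call a cell \defi{full} if it contains more than~$dt$
of its vertices.  In a full cell~$\gamma$, the polynomials with a given label
are the rows of a unique symmetric polynomial~$P_h$ or~$P_{\gamma, B}$ with the
same degree bound.  Two full cells that see~$h$ give the same~$P_h$, because the
two candidates agree on a grid with more than~$t$ points on each side.
By~\eqref{eq:vertex}, the equation
\begin{equation}%
  \label{eq:global}
  x P_{\gamma, B}(x, 0) = q_B\bigl((P_{\gamma s}(x, 0))_{s \in S}\bigr)
\end{equation}
holds for more than~$dt$ values of~$x$, and hence identically.

Say that~$\gamma$ \defi{claims}~$\gamma s$ if~$\gamma$ is full
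and~$P_{\gamma s}(0, 0) = s$.  No variable is claimed twice, and
by~\eqref{eq:global} with~$x = 0$ each full cell claims at least~$L$ variables.
For an invariant random independent set we get
\[
  L\, \Prob(\text{$1$ is full})
  \leq \sum_{s \in S} \Prob(\text{$1$ claims~$s$})
  = \sum_{s \in S} \Prob(\text{$s^{-1}$ claims~$1$}) \leq 1.
\]
So its density is at most~$dt + m/L = 2m/L$.
\end{proof}

A solution~$z$ gives a random independent set~$I_z$, whose law is not invariant.
For each~$h$, independently, choose~$P_h$ uniformly among the symmetric
polynomials of degree at most~$t$ in each variable with~$P_h(0, 0) = z_h$.  The
right-hand side of~\eqref{eq:global} then vanishes at~$x = 0$.  So we can next
choose each~$P_{\gamma, B}$, independently and uniformly, among the symmetric
polynomials of degree less than~$dt$ in each variable that
satisfy~\eqref{eq:global}.  The rows of these polynomials give one vertex for
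each cell and each index, and these vertices form~$I_z$.

For a finite set~$Q$ of vertices, put~$\mu_z(Q) = \Prob(Q \subseteq I_z)$ and
let~$n_h(Q)$ be the number of vertices of~$Q$ whose cell sees~$h$.

\begin{lemma}%
  \label{lem:hide}
  As a function of the solution~$z$, the number~$\mu_z(Q)$ depends only on the
  values~$z_h$ with~$n_h(Q) \geq t$.
\end{lemma}

\begin{proof}
We may assume that~$Q$ is independent.  Condition on all the~$P_h$, and suppose
that they have the rows that~$Q$ prescribes.  The rows that~$Q$ prescribes
for~$P_{\gamma, B}$ are compatible with each other.  By~\eqref{eq:vertex} they
are also compatible with the row~$P_{\gamma, B}(0, y)$ fixed
by~\eqref{eq:global}.  So the conditional probability that they occur depends
only on their number.  Hence~$\mu_z(Q)$ is a constant times the product
over~$h$ of the probability that~$P_h$ has the prescribed rows.

If~$n_h(Q) < t$, then the indices of these rows form a set~$J$ with~$|J| < t$.
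Adding multiples of~$\prod_{i \in J} (x - i)(y - i)$ to~$P_h$ keeps these rows
and shifts~$P_h(0, 0)$ by an arbitrary amount.  So the factor of~$h$ does not
depend on~$z_h$.
\end{proof}

\subsection{An invariant feasible measure}

\begin{proof}[Proof of Theorem~\ref{thm:amenable}(ii)]
Let~$\psi(n) = \max\{0, 1 - n/t\}^2$.  A direct computation gives
\begin{equation}%
  \label{eq:psi}
  0 \leq \frac{\psi(n+1)^2}{\psi(n)} - \psi(n + 2) \leq \frac{2}{t^2}
  \qquad\text{for integers~$0 \leq n < t$.}
\end{equation}
With~$\epsilon$ from Lemma~\ref{lem:partial}, define~$\tau$ by
\[
  \tau^{-1} = 1 + 2 d^3 (2d/\epsilon)^d m/t^2.
\]
Since~$m = Ldt$, we have~$\tau \to 1$ as~$t \to \infty$.

Let~$\Lambda$ and~$(Y, z)$ be as in Lemma~\ref{lem:partial}.  For each possible
pair~$(Y, z)$ fix a solution~$\bar z$ that extends~$z$, and
write~$\mu = \mu_{\bar z}$.  Put
\[
  W(Q) = \prod_{h \in \Gamma \setminus Y} \psi(n_h(Q))\qquad\text{and}\qquad
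  \nu_\Lambda(Q) = \tau^{|Q|}\, \E[W(Q) \mu(Q)].
\]
If~$W(Q) > 0$, then~$Y$ contains every~$h$ with~$n_h(Q) \geq t$.  By
Lemma~\ref{lem:hide}, the product~$W(Q) \mu(Q)$ therefore depends only on the
restriction of~$(Y, z)$ to the variables seen by the cells of~$Q$.  So the
limit~$\nu(Q) = \lim_\Lambda \nu_\Lambda(Q)$ exists.  It is invariant,
since~$\nu_{\gamma \Lambda}(\gamma Q) = \nu_\Lambda(Q)$, and
$\nu(\emptyset) = 1$.  Its objective value is at
least~$\tau m (1 - 1/t)^{2d}$, which exceeds~$m/2$ for large~$t$.  By
Lemma~\ref{lem:sound} and the choice of~$L$, it now suffices to show that~$\nu$
is feasible for every~$k$.

Fix a finite independent set~$Q$ and a finite set~$U \subseteq V \setminus Q$.
Let~$\Lambda$ contain all variables seen by the cells of~$U$.  We show that the
matrix with entries~$\nu_\Lambda(Q \cup T \cup T')$ is positive semidefinite,
where~$T$ and~$T'$ run over the empty set and the singletons in~$U$.  This is
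enough, because singletons in~$Q$ only repeat the row of the empty set.

For distinct~$v$, $v' \in U$, put
\[
  u_v = W(Q + v)/W(Q) \in [0, 1]\qquad\text{and}\qquad
  \eta_{vv'} = W(Q) u_v u_{v'} - W(Q + v + v'),
\]
with~$u_v = 0$ if~$W(Q) = 0$.  Evaluate the quadratic form of the matrix at the
vector with entries~$\ell_0$ and~$\ell_v/\tau$, and divide by~$\tau^{|Q|}$.  The
result is
\begin{equation}%
  \label{eq:form}
  \begin{split}
    &\E\Bigl[W(Q)\, x_Q(I_{\bar z})
    \Bigl(\ell_0 + \sum_{v \in U \cap I_{\bar z}} u_v \ell_v\Bigr)^2\Bigr]\\
    &\qquad + \sum_v \ell_v^2\, \E[(\tau^{-1} - u_v) W(Q + v) \mu(Q + v)]\\
    &\qquad - \sum_{v \neq v'} \ell_v \ell_{v'}\,
    \E[\eta_{vv'} \mu(Q + v + v')].
  \end{split}
\end{equation}
The first line is nonnegative.  We show that the second dominates the third.

Fix~$v \in U$, with cell~$\gamma$.  If~$W(Q + v) = 0$, let~$W_v = 0$; in this
case all~$\eta_{vv'}$ vanish.  Otherwise let~$W_v$ be the product~$W(Q)$ with
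the factors of the variables in~$\gamma S$ left out.  The two terms
of~$\eta_{vv'}$ are products over~$h \notin Y$ of factors in~$[0, 1]$, and
corresponding factors differ only if the cells of~$v$ and~$v'$ both see~$h$.
So~\eqref{eq:psi} gives~$|\eta_{vv'}| \leq 2d W_v/t^2$, and~$\eta_{vv'} = 0$
unless~$v'$ lies in one of at most~$d^2$ cells.  As~$I_{\bar z}$ has~$m$
vertices in each cell,
\begin{equation}%
  \label{eq:row}
  \sum_{v' \neq v} \E[|\eta_{vv'}|\, \mu(Q + v + v')]
  \leq \frac{2 d^3 m}{t^2}\, \E[W_v \mu(Q + v)].
\end{equation}

Now map~$(Y, z)$ to~$(Y', \bar z|_{Y'})$, where~$Y' = Y \cup \gamma S$.  Each
pair has at most~$2^d$ preimages.  Since~$|X_{Y'}| \leq d^d |X_Y|$, the
probability of the image is at least~$(\epsilon/d)^d$ times that of~$(Y, z)$.
If~$W_v > 0$, then the value of~$W(Q + v)$ at the image is~$W_v$, and by
Lemma~\ref{lem:hide} the value of~$\mu(Q + v)$ is unchanged.  Hence
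\[
  \E[W_v \mu(Q + v)] \leq (2d/\epsilon)^d\, \E[W(Q + v) \mu(Q + v)].
\]
The left-hand side of~\eqref{eq:row} is thus at most
$(\tau^{-1} - 1)\, \E[W(Q + v) \mu(Q + v)]$.  Using
$|\ell_v \ell_{v'}| \leq (\ell_v^2 + \ell_{v'}^2)/2$ and~$u_v \leq 1$, we
conclude that~\eqref{eq:form} is nonnegative.
\end{proof}

Theorem~\ref{thm:amenable} leaves open whether the $k$-point bound converges for
ball packings in hyperbolic space.  It shows that a proof would have to use more
than periodicity and the packing property.


\appendix

\section{Random partial solutions}%
\label{sec:partial}

\begin{proof}[Proof of Lemma~\ref{lem:partial}]
By Hall's theorem for families of finite sets, $z \in S^Y$ lies in~$X_Y$ if and
only if
\begin{equation}%
  \label{eq:hall}
  |\Omega S \setminus Y|
  + |\{\, h \in Y : \text{$h$ is owned by a cell in~$\Omega$}\,\}|
  \geq L |\Omega|
\end{equation}
for every finite set~$\Omega$ of cells.  This condition involves~$z$ only
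on~$\Omega S$.  Join two cells if they see a common variable; the resulting
graph has degree at most~$d^2$.  Both sides of~\eqref{eq:hall} are additive over
the components of~$\Omega$, so only connected sets matter.

Let~$Y_\infty$ contain each element of~$\Gamma$ independently with
probability~$\epsilon$, and take~$Y = Y_\infty \cap \Lambda$.  Call a finite
connected set~$\Omega$ \defi{crowded} if~$|\Omega S \cap Y_\infty| > |\Omega|$.
For connected sets that are not crowded, \eqref{eq:hall} follows
from~\eqref{eq:expand}.  Let~$K'$ be the smallest superset of~$K$ that
contains~$\Omega S$ whenever~$\Omega$ is crowded and~$\Omega S$ meets~$K'$.

Each remaining condition involves only variables inside~$K'$ or only variables
outside~$K'$.  Therefore~$X_Y = X_{Y \cap K'} \times X_{Y \setminus K'}$.
Given~$Y_\infty$, the law of~$z|_{Y \cap K}$ is then the same for
all~$\Lambda \supseteq K'$.  So it suffices to show that~$K'$ is finite almost
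surely.

If~$K'$ is infinite, then some~$h \in K$ is linked to infinitely many~$h'$ by
chains of crowded sets~$\Omega_1$, \dots,~$\Omega_r$ with~$h \in \Omega_1 S$,
$h' \in \Omega_r S$, and $\Omega_i S \cap \Omega_{i+1} S \neq \emptyset$.  In a
shortest chain from~$h$ to~$h'$, no variable lies in three of the
sets~$\Omega_i S$.  The union~$\Omega$ of this chain is connected, the
set~$\Omega S$ contains~$h$ and~$h'$, and
\[
  |\Omega S \cap Y_\infty|
  \geq \frac{1}{2} \sum_{i=1}^r |\Omega_i S \cap Y_\infty|
  \geq \frac{|\Omega|}{2}.
\]
So infinitely many connected sets~$\Omega$ with~$h \in \Omega S$ satisfy
$|\Omega S \cap Y_\infty| \geq |\Omega|/2$.

By walking around a spanning tree we see that there are at most~$d^{4n+1}$
connected sets~$\Omega$ of size~$n$ with~$h \in \Omega S$.  Each satisfies the
last inequality with probability at most~$2^{dn} \epsilon^{n/2}$.
If~$d^4 2^d \epsilon^{1/2} < 1$, the Borel--Cantelli lemma shows that almost
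surely only finitely many do.
\end{proof}


\end{document}
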